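# The Distributed Gradient-Regularized Newton Method at Fixed Depth: Uniform Mixing and $O(\varepsilon^{-1/2})$ Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** DisGrem, the decentralized Newton method of Hu, Xie, Yuan and Zhang, has been analyzed with a gossip depth that grows without bound. We ask whether the depth must grow and, if not, what determines it. For convex objectives with Lipschitz gradients and Hessians, we show that a fixed depth proportional to the uniform mixing time of the network suffices. This depth is independent of the accuracy, the dimension, the conditioning and the heterogeneity of the data. If the regularization constant is at least an absolute multiple of the Hessian Lipschitz constant, the unmodified method converges from every starting point. The objective gap and the smallest gradient norm both decay as $O(k^{-2})$, and no boundedness assumption is needed. The communication complexity is therefore $O(\varepsilon^{-1/2})$ rounds. The previous bounds are $O(\varepsilon^{-1}\log(1/\varepsilon))$ for DisGrem and $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ for decentralized cubic Newton. Conversely, for every positive definite gossip matrix, if the rounds of one iteration leave a uniform mixing distance above one, the method fails on scalar quadratics for every regularization constant.

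## 1 Introduction

A network of $N$ agents seeks a solution of
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),$$
where agent $i$ holds the convex function $f_i$ and exchanges messages only with its neighbors. On a single machine, the iteration
$$x_{k+1}=x_k-\Bigl(\nabla^2f(x_k)+\sqrt{M\|\nabla f(x_k)\|}\,I\Bigr)^{-1}\nabla f(x_k)$$
reduces the objective gap at the rate $O(k^{-2})$ without a line search [2, 3].

Hu, Xie, Yuan and Zhang [1] decentralize this iteration by replacing the gradient and Hessian with local trackers. Their method, DisGrem, uses of order $\log k$ gossip rounds at iteration $k$. Assuming bounded iterates, they show that it reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-1}\log(1/\varepsilon))$ rounds. The growing depth forces the consensus errors to zero however the iterates move. Yet trackers are driven by increments, so their errors might vanish unaided. *Does DisGrem need a schedule, and if not, how many rounds per iteration does it need?*

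There are two obstacles to a fixed depth. First, the regularizer tends to zero, so a local solve can amplify a tracking error by an unbounded factor. The method has no stepsize with which to compensate. Second, each agent computes its regularizer from the norm of its own tracker. An error in a direction of high curvature can inflate the regularizer and stall progress in the flat directions.

Our contributions are the following.

- **The centralized rate at fixed depth.** It suffices that each entry of the post-mixing matrix be within a small absolute relative error of $1/N$ (Theorem 5.9). Accuracy $\varepsilon$ then costs $O((1-\rho)^{-1}\log N\cdot\varepsilon^{-1/2})$ rounds, where $1-\rho$ is the spectral gap. Boundedness and convergence of the iterates are conclusions of the theorem.

- **A converse on every graph.** For positive definite weights, the same entrywise distance gives a criterion for failure (Theorem 5.13). The critical depth is $\Theta(\log N)$ on bounded-degree expanders and $\Theta(N^2)$ on cycles. The spectral gap alone does not determine it.

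- **An analysis based on the proximal gap.** Our potential measures the gap between $f$ and its Moreau envelope. Convexity bounds the variation of the Hessian along a segment by the curvature on that segment (Lemma 5.5). The decrease of the potential then pays for both the Taylor errors and the tracking errors.

Section 2 discusses earlier work, and Sections 3 and 4 give the setting and the algorithm. Section 5 develops the results. The longer proofs are in Appendices A and B.

## 2 Related work

**Regularized Newton methods.** The centralized rate is due to Mishchenko [2] and to Doikov and Nesterov [3]. Bergou et al. [4] retain it with compressed Hessians, using a server and exact gradients. Their algorithm limits how fast the regularizer may fall. The scale $r_k$ below is limited in a similar way, but it appears only in the proof.

**Second-order decentralized methods.** The closest results are [1] and the cubic Newton method of Agafonov et al. [5]. The latter reaches objective gap $\varepsilon$ on convex problems in $O((1-\rho)^{-1}\varepsilon^{-1/2}\log(1/\varepsilon))$ rounds, with a consensus accuracy chosen from $\varepsilon$. This is the best previous bound we know for a gossip-based Newton method on this class. The bound of Daneshmand et al. [6] has an additional term of order $\varepsilon^{-1}$ caused by Hessian dissimilarity. Liu et al. [7] allow a fixed depth for strongly convex $f$, using a small stepsize until the iterates are near the solution. Exact averaging over a spanning tree can simulate any centralized method, including accelerated ones. Our comparisons concern methods that use only gossip.

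**Tools.** The view of a regularized Newton step as an inexact proximal step is familiar from Monteiro and Svaiter [8]. We use standard facts about Moreau envelopes and quasi-Fejér sequences [9], and the uniform mixing distance of Markov chains [10]. Lemma 5.5 applies the classical gradient bound for nonnegative smooth functions [11] to a finite difference. The last step of the converse follows the usual argument for avoidance of unstable fixed points, as in [12].

## 3 Preliminaries and assumptions

### 3.1 Network model and notation

Norms are Euclidean for vectors and spectral for matrices. We write $\mathbb E_i$ for the average $\frac1N\sum_{i=1}^N$ over agents; nothing is random. The gossip matrix $W$ is symmetric, doubly stochastic and supported on the graph. With $J=\frac1N\mathbf 1\mathbf 1^\top$, we have $\rho:=\|W-J\|<1$.

Call a doubly stochastic matrix $A$ **$\theta$-flat** if $|NA_{ij}-1|\le\theta$ for all $i,j$. Multiplication on either side by a doubly stochastic matrix preserves this property. Since $AA'-J=(A-J)(A'-J)$, the product of a $\theta$-flat and a $\theta'$-flat matrix is $\theta\theta'$-flat. The uniform mixing distance and mixing time are
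$$\vartheta(n):=\max_{i,j}|N(W^n)_{ij}-1|,\qquad t_{\rm unif}:=\min\{n\ge1:\vartheta(n)\le1/2\}.$$
They satisfy
$$\vartheta(n)\le N\rho^n,\qquad \vartheta(n\,t_{\rm unif})\le2^{-n}.\tag{3.1}$$

### 3.2 Assumptions

**Assumption 3.1.** Each $f_i$ is convex, $\nabla f_i$ is $L_1$-Lipschitz, and $\nabla^2f_i$ is $L_2$-Lipschitz. The function $f$ attains its minimum $f_\star$ at some point $x_\star$.

## 4 The DisGrem algorithm

We recall Algorithm 1 of [1] in terms of its pre-mixed trackers $\tilde g_{i,k}$ and $\tilde H_{i,k}$. Given $M>0$, agent $i$ computes
$$\lambda_{i,k}=\sqrt{M\|\tilde g_{i,k}\|},\qquad \delta_{i,k}=\max\{0,-\lambda_{\min}(\tilde H_{i,k})\},$$
$$\bigl(\tilde H_{i,k}+(\lambda_{i,k}+\delta_{i,k})I\bigr)s_{i,k}=-\tilde g_{i,k},\tag{4.1}$$
with $s_{i,k}=0$ when $\tilde g_{i,k}=0$. In particular, $M\|s_{i,k}\|\le\lambda_{i,k}$.

Let $X_k,S_k,\tilde G_k,\tilde{\mathcal H}_k$ stack the local variables, and let $\nabla F(X)$ and $\nabla^2F(X)$ stack the local derivatives. The matrices $P_k=W^{\tau_k}$ and $U_k=W^{t_k}$ act on the agent index. The updates are
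$$\begin{aligned}
X_{k+1}&=U_k(P_kX_k+S_k),\\
\tilde G_{k+1}&=P_{k+1}U_k\bigl(\tilde G_k+\nabla F(X_{k+1})-\nabla F(X_k)\bigr),\\
\tilde{\mathcal H}_{k+1}&=P_{k+1}U_k\bigl(\tilde{\mathcal H}_k+\nabla^2F(X_{k+1})-\nabla^2F(X_k)\bigr).
\end{aligned}\tag{4.2}$$
The starting point $X_0$ is arbitrary, $\tilde G_0=P_0\nabla F(X_0)$, and $\tilde{\mathcal H}_0=P_0\nabla^2F(X_0)$. Iteration $k$ uses $\tau_k+2t_k$ rounds.

Put $\bar x_k=\mathbb E_ix_{i,k}$, $g_k=\nabla f(\bar x_k)$ and $H_k=\nabla^2f(\bar x_k)$. As in [1], averaging (4.2) gives
$$\bar x_{k+1}=\bar x_k+\mathbb E_is_{i,k},\quad \mathbb E_i\tilde g_{i,k}=\mathbb E_i\nabla f_i(x_{i,k}),\quad \mathbb E_i\tilde H_{i,k}=\mathbb E_i\nabla^2f_i(x_{i,k}).\tag{4.3}$$

## 5 Convergence analysis

Let $\eta>0$ be a sufficiently small absolute constant. In Sections 5.1–5.5 we suppose that Assumption 3.1 holds and that
$$M\ge L_2/\eta^2,\qquad\text{every }U_k\text{ is }\theta\text{-flat with }\theta\le\eta.\tag{5.1}$$
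The matrices $P_k$ need only be doubly stochastic. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. They are independent of $\eta$ through Proposition 5.8, after which $\eta$ is fixed.

We divide the run into phases, each with its own length scale. Within a phase, every local step is compared with a fraction of one common proximal step. We bound the total squared error of this comparison and then count the iterations.

### 5.1 Scales and the potential

To work **at scale $r$** is to replace each $f_i(x)$ by $f_i(rx)/(\eta Mr^3)$. Lengths, gradients and Hessians are divided by $r$, $\eta Mr^2$ and $\eta Mr$, respectively. The algorithm keeps its form, and at every scale
$$M=1/\eta,\qquad L_2\le\eta,\qquad\|s_{i,k}\|\le\eta\lambda_{i,k}.$$

At a given scale, let $\hat f(x)=\min_v\{f(x+v)+\frac12\|v\|^2\}$, with minimizer $u(x)$. We use the following facts from [9]. The function $\hat f$ is convex and has the same minimizers and minimum as $f$. Its gradient $\nabla\hat f(x)=-u(x)=\nabla f(x+u(x))$ is 1-cocoercive. The map $x\mapsto x+u(x)$ is nonexpansive.

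Writing $u=u(x)$, define
$$\phi(x):=\int_0^1b\,u^\top\nabla^2f(x+bu)u\,db,\qquad \Psi:=f-\hat f=\phi+\tfrac12\|u\|^2,\qquad V:=\Psi+\tfrac18\|u\|^2.$$
Here $\phi(x)$ is the Bregman divergence of $f$ between $x$ and its proximal point. Note that $\Psi\le V\le\frac54\Psi$.

In the original units, let $\sigma=\max_i\|x_{i,0}-\bar x_0\|$ and
$$r_\star:=\sigma+\sqrt{\frac{\max_i\|\tilde g_{i,0}\|+L_1\sigma}{M}}+\frac{\max_{i,j}\|\tilde H_{i,0}-\tilde H_{j,0}\|}{M}.$$
If $r_\star=0$, all agents remain at one minimizer, so assume $r_\star>0$. Set $r_0=r_\star/\eta^2$. Let $u_k,\phi_k,V_k$ be the values of $u,\phi,V$ at $\bar x_k$, computed at scale $r_k$, and set
$$r_{k+1}=\begin{cases}r_k/2&\text{if }V_k\le1/40,\\ r_k&\text{otherwise.}\end{cases}$$
A **phase** is a maximal run of iterations with the same scale. We write $k_0$ for the first index of the phase containing $k$. An index $k$ is **admissible** if $V_n\le2$ for all $n\le k$.

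Until Theorem 5.9, statements about iteration $k$ are made at scale $r_k$. We use the dual norms
$$\|v\|_k^2=v^\top(H_k+I)v,\qquad\|v\|_{k,*}^2=v^\top(H_k+I)^{-1}v.$$

### 5.2 Tracking errors in the local norm

Fix $k$. Let $I_{l,n}$ be the segment $[x_{l,n},x_{l,n+1}]$ for $n<k$, and let $I_{l,k}=[\bar x_k,x_{l,k}]$. Let $K_{l,n}\succeq0$ be the mean of $\nabla^2f_l$ over $I_{l,n}$, and let $\Delta_{l,n}$ be its increment along $I_{l,n}$. The letter $c$ denotes scalars in $[-2,2]$ that may depend on all indices.

**Lemma 5.1.** *For all $i$ and $k$,*
$$x_{i,k}-\bar x_k=\sum_{m<k}\theta^{k-m}\,\mathbb E_j[c\,s_{j,m}]+O(\eta2^{-k}),\tag{5.2}$$
$$\tilde H_{i,k}-H_k=\sum_{n\le k}\theta^{k-n}\,\mathbb E_l[c\,\Delta_{l,n}]+O(\eta2^{-k}),\tag{5.3}$$
$$\tilde g_{i,k}-g_k=\xi_{i,k}+O(\eta2^{-k}),\qquad \xi_{i,k}:=\sum_{m<k}\theta^{k-m}\sum_{n=m}^k\mathbb E_j\mathbb E_l[c\,K_{l,n}s_{j,m}].\tag{5.4}$$

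Flatness is what keeps the coefficients bounded. The next lemma then removes both $N$ and $L_1$ from the error estimates.

**Lemma 5.2.** *If $K_l\succeq0$ and $K:=\mathbb E_lK_l\preceq\kappa(H_k+I)$, then*
$$\|\mathbb E_l[c\,K_l]v\|_{k,*}\le2\sqrt{\kappa\,v^\top Kv}.$$

*Proof.* Cauchy–Schwarz gives $|y^\top\mathbb E_l[cK_l]v|\le2(y^\top Ky)^{1/2}(v^\top Kv)^{1/2}$. Maximize over $\|y\|_k\le1$. ∎

**Lemma 5.3.** *If $k$ is admissible, then $\|u_k\|\le2$ and, for every $i$,*
$$\|s_{i,k}\|_k\le5,\qquad\|x_{i,k}-\bar x_k\|+\|\tilde H_{i,k}-H_k\|+\|\tilde g_{i,k}-g_k\|_{k,*}\le C\eta.$$
*If also $V_k>1/40$, then $\lambda_{i,k}\ge32$ for every $i$.*

### 5.3 A proximal reference step

Define
$$\alpha_{i,k}=\frac1{\max\{32,\lambda_{i,k}+\delta_{i,k}\}},\quad w_{i,k}=s_{i,k}-\alpha_{i,k}u_k,\quad e_{i,k}=\nabla f(\bar x_k+s_{i,k})+\frac{s_{i,k}}{\alpha_{i,k}}.$$
The numbers $\alpha_{i,k}$ may differ greatly between agents. Bars denote averages over $i$, so $\bar x_{k+1}=\bar x_k+\bar\alpha_ku_k+\bar w_k$. The **dissipation** is
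$$\mathcal E_k:=\bar\alpha_k\phi_k+\mathbb E_i\bigl[w_{i,k}^\top(H_k+\alpha_{i,k}^{-1}I)w_{i,k}\bigr]+\frac{\|u(\bar x_{k+1})-u_k\|^2}{\bar\alpha_k}.$$
By Cauchy–Schwarz,
$$\|\bar w_k\|^2/\bar\alpha_k\le\mathbb E_i\bigl[\|w_{i,k}\|^2/\alpha_{i,k}\bigr]\le\mathcal E_k.\tag{5.5}$$

**Lemma 5.4.** *If $k$ is admissible, then*
$$V(\bar x_{k+1})\le V_k-\tfrac1{16}\mathcal E_k+\mathbb E_i\|e_{i,k}\|_{k,*}^2.$$

### 5.4 Hessian variation and the total error

Lemma 5.3 gives $\|e_{i,k}\|_{k,*}\le C\eta$. This is not enough, because a phase can be arbitrarily long. We must bound the errors by the dissipation, and convexity makes this possible.

**Lemma 5.5.** *Let $h$ be convex on $\mathbb R^d$ with $L$-Lipschitz Hessian. For all $x,v$ and $a\le b$,*
$$\bigl\|\bigl(\nabla^2h(x+bv)-\nabla^2h(x+av)\bigr)v\bigr\|^2\le4L\|v\|\int_a^bv^\top\nabla^2h(x+tv)v\,dt.$$

*Proof.* The integral equals $\psi(x):=\langle\nabla h(x+bv)-\nabla h(x+av),v\rangle$, which is nonnegative for every $x$. The vector on the left is $\nabla\psi(x)$, and it is $2L\|v\|$-Lipschitz in $x$. A nonnegative function with $\beta$-Lipschitz gradient satisfies $\|\nabla\psi\|^2\le2\beta\psi$. ∎

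For sets $Y=(Y_1,\dots,Y_N)$, or for one set shared by all agents, put
$$\omega(Y,v):=\mathbb E_l\sup_{y,y'\in Y_l}\bigl\|\bigl(\nabla^2f_l(y)-\nabla^2f_l(y')\bigr)v\bigr\|.$$
Consider the segments
$$A_k=\{\bar x_k+bu_k:\tfrac18\le b\le1\},\qquad\Gamma_k=\{\bar x_k+bu_k:|b|\le\tfrac18\}.$$
For admissible $k$, Lemma 5.5 and Jensen's inequality give
$$\omega(A_k,u_k)\le8\sqrt{\eta\phi_k}.\tag{5.6}$$
This controls the Hessians ahead of the iterate, whereas the agents evaluate derivatives near $\Gamma_k$. However, $\Gamma_k$ lay ahead of an earlier iterate. We therefore keep a memory of the dissipation within each phase:
$$\mathcal M_{k_0}=1,\qquad\mathcal M_{k+1}=(1-\bar\alpha_k)\mathcal M_k+\mathcal E_k.$$

**Lemma 5.6.** *If $k$ is admissible, then $\omega(\Gamma_k,u_k)\le C\sqrt{\eta\mathcal M_k}$. Moreover, for $k_0\le m\le k$, the paths $Y_l=[\bar x_m,x_{l,m}]\cup I_{l,m}\cup\dots\cup I_{l,k}$ satisfy*
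$$\omega(Y,u_m)+\omega(Y,u_k)\le C^{k-m+1}\sqrt{\eta\mathcal M_k}.$$

**Lemma 5.7.** *Let $k$ be admissible and put $\Sigma=1+\sum_{n=k_0}^k\mathcal E_n$. Then $\|e_{i,k}\|_{k,*}\le C\eta$, and*
$$\sum_{n=k_0}^k\max_i\|\xi_{i,n}\|_{n,*}^2\le C\theta^2\Sigma,\qquad\sum_{n=k_0}^k\mathbb E_i\|e_{i,n}\|_{n,*}^2\le C\eta\,\Sigma.$$

**Proposition 5.8.** *Every index is admissible. Over any one phase,*
$$\sum_k\mathcal E_k\le64,\qquad\sum_k\max_i\|\xi_{i,k}\|_{k,*}^2\le C\theta^2.$$

### 5.5 Global rates

We return to the original units.

**Theorem 5.9.** *There are absolute constants $\eta\in(0,1)$ and $C$ such that Assumption 3.1 and (5.1) imply the following, from every starting point.*

1. *All local iterates converge to a common minimizer of $f$, and*
$$D:=\sup_k\|\bar x_k-x_\star\|\le2\|\bar x_0-x_\star\|+Cr_\star.$$

2. *Let $R>0$ satisfy $R\ge D+\theta^2L_1/M$. For every $k\ge C\log(2+r_\star/R)$,*
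$$f(\bar x_k)-f_\star\le\frac{CMR^3}{k^2},\qquad\min_{j\le k}\|\nabla f(\bar x_j)\|\le\frac{CMR^2}{k^2}.$$

Combining the theorem with (3.1) gives the communication bound.

**Corollary 5.10.** *Let $M\ge L_2/\eta^2$ and $0<\theta\le\eta$. Take $\tau_k=1$ and the fixed depth*
$$t_k=t:=\min\Bigl\{t_{\rm unif}\lceil\log_2(1/\theta)\rceil,\ \Bigl\lceil\frac{\log(N/\theta)}{1-\rho}\Bigr\rceil\Bigr\}.$$
*Under Assumption 3.1, DisGrem reaches objective gap $\varepsilon$ within*
$$Ct\Bigl(\sqrt{MR^3/\varepsilon}+\log(2+r_\star/R)\Bigr)$$
*rounds. The same bound, with $MR^2$ in place of $MR^3$, holds for reaching gradient norm $\varepsilon$.*

For $\theta=\eta$, the depth depends only on $W$. If also $\theta^2L_1\le MD$, one may take $R=2D$. The leading term of the iteration count then has the centralized form, with an absolute constant.

**Remark 5.11 (other mixing rules).** The proof does not require $U_k$ to be a power of $W$. It covers time-varying doubly stochastic mixing. It also covers Chebyshev acceleration, which needs $O(\log(N/\theta)/\sqrt{1-\rho})$ rounds per iteration. The initialization enters only through (4.3) and $r_\star$, so the theorem can be applied from any iteration onward. In particular, for $M\ge L_2/\eta^2$ it gives bounded iterates and $O(\varepsilon^{-1/2})$ iterations under the logarithmic schedule of [1].

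**Remark 5.12 (sharpness).** Fix $k$, let every $f_i(x)=\mu x^2/2$ with $\mu=MD/(4k^2)$, and start all agents at $D$. Each step has length at most $\sqrt{\mu D/M}=D/(2k)$. Through iteration $k$, the gap is therefore at least $MD^3/(32k^2)$ and the gradient is at least $MD^2/(8k^2)$. Both bounds are thus of the right order for this method.

### 5.6 Failure below the mixing time

**Theorem 5.13.** *Let $W$ be positive definite, and let the fixed depths $\tau\ge0$ and $t\ge1$ satisfy $\vartheta(\tau+2t)>1$. Number the agents so that $(W^{\tau+2t})_{11}$ is the largest diagonal entry. On $\mathbb R$, take*
$$f_1(x)=\tfrac N2x^2+b_1x,\qquad f_i(x)=b_ix\quad(i\ge2),\qquad\sum_ib_i=0,$$
*so that $f(x)=x^2/2$. For every $M>0$ and Lebesgue-almost every $(X_0,b)$, the iterates $X_k$ do not converge to the solution $0$.*

Every connected graph has positive definite weights, for example the lazy Metropolis weights. For such weights, $n$ rounds per iteration are too few when $\vartheta(n)>1$. When $\vartheta(n)\le1/2$, an absolute multiple of $n$ is enough.

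**Corollary 5.14.** *Let $M\ge L_2/\eta^2$. The smallest fixed number of rounds per iteration that guarantees convergence under Assumption 3.1 is:*

- *$\Theta(\log N)$ on bounded-degree graphs with positive definite weights and spectral gap bounded below;*
- *$\Theta(N^2)$ on the cycle with weights $(\frac16,\frac23,\frac16)$.*

*Proof.* If the degree is at most $\Delta$, a row of $W^n$ has at most $(\Delta+1)^n$ nonzero entries. Hence $N(\Delta+1)^{-n}-1\le\vartheta(n)\le N\rho^n$. On the cycle,
$$\vartheta(n)=\sum_{j=1}^{N-1}\Bigl(\tfrac23+\tfrac13\cos\tfrac{2\pi j}N\Bigr)^n.$$
This exceeds $1$ for $n\le N^2/C$ and is at most $\eta$ for $n\ge CN^2$. Apply Theorems 5.9 and 5.13. ∎

## 6 Conclusion and future directions

DisGrem does not need a consensus schedule. At a fixed depth proportional to the uniform mixing time, it converges at the centralized rate $O(k^{-2})$. If the uniform distance remains above one, no choice of $M$ can guarantee convergence.

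Several points remain open. We require $M\ge CL_2$, whereas [1] allows $M\ge L_2$, and we have not computed the absolute constants. The two depth criteria can differ by more than a constant factor on networks where $\vartheta$ stays in $(1/2,1]$ for a long time. We have not determined the best dependence of $R$ on $L_1$. The accelerated, compressed and adaptive variants at fixed depth are natural next cases.

## Appendix A. Tracking errors and Hessian variation

**Proof of Lemma 5.1.** Unroll (4.2). The matrix carrying $S_m$ to $X_k$ is $\theta^{k-m}$-flat. This gives (5.2), with a remainder of norm at most $\theta^k\sigma$.

The matrix carrying the $n$th tracker increment to time $k$ is $\theta^{k-n}$-flat. By (4.3), the average Hessian tracker differs from $H_k$ by $\mathbb E_l\Delta_{l,k}$. This gives (5.3), with remainder at most $\theta^k\max_{i,j}\|\tilde H_{i,0}-\tilde H_{j,0}\|$.

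The gradient tracker has the same expansion, with $\Delta_{l,n}$ replaced by $K_{l,n}$ times the displacement along $I_{l,n}$. By the first paragraph and (4.3), this displacement is
$$\sum_{m\le n,\ m<k}\theta^{n-m}\,\mathbb E_j[c\,s_{j,m}],$$
up to an error of norm at most $2\theta^n\sigma$. The tracker coefficients have modulus at most one, so substitution gives (5.4). The remainder is at most $2(k+1)\theta^k(\max_i\|\tilde g_{i,0}\|+L_1\sigma)$.

At scale $r_0$, the three initial quantities in these remainders are at most $\eta$. Passing to scale $r_k\ge2^{-k}r_0$ multiplies them by at most $4^k$. Each remainder is therefore $O(\eta2^{-k})$. ∎

**Proof of Lemma 5.3.** Since $\Psi(\bar x_k)\le2$, we have $\|u_k\|\le2$. The definition of $\phi$, the identity $\nabla f(\bar x_k+u_k)=-u_k$ and $L_2\le\eta$ give
$$\bigl|\|u_k\|_k^2-2\Psi(\bar x_k)\bigr|\le6\eta,\qquad\bigl|\|g_k\|_{k,*}-\|u_k\|_k\bigr|\le2\eta.\tag{A.1}$$

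We argue by induction on $k$. For $m<k$, the earlier bounds, converted to scale $r_k$, give
$$\|s_{j,m}\|\le5\cdot2^{k-m},\qquad s_{j,m}^\top H_ms_{j,m}\le25\cdot8^{k-m},\qquad\|x_{j,m}-\bar x_m\|\le2^{k-m}.$$
Then (5.2) gives $\|x_{i,k}-\bar x_k\|\le C\eta$. For $m\le n\le k$, both $\bar x_m$ and $I_{l,n}$ thus lie within $C2^{k-m}$ of $\bar x_k$. Consequently,
$$\mathbb E_lK_{l,n}\preceq C2^{k-m}(H_k+I),\qquad\mathbb E_lK_{l,n}\preceq C2^{k-m}(H_m+I).\tag{A.2}$$
By Lemma 5.2, the term of index $m$ in (5.4) has dual norm at most $(C\theta)^{k-m}$. The term of index $n$ in (5.3) has norm at most $C\eta(2\theta)^{k-n}$. Summing proves the two tracker bounds.

By (A.1), we now have $\|\tilde g_{i,k}\|_{k,*}\le4$. Multiply (4.1) by $s=s_{i,k}$ and use $\tilde H_{i,k}\succeq H_k-I$ to get
$$\|s\|_k^2+(\lambda_{i,k}-2)\|s\|^2\le4\|s\|_k.$$
Either $\lambda_{i,k}\ge2$ or $\|s\|\le2\eta$. In both cases $\|s\|_k^2\le4\|s\|_k+1$, so $\|s\|_k\le5$.

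Finally, if $V_k>1/40$, then $\Psi(\bar x_k)>1/50$. By (A.1), $\|\tilde g_{i,k}\|\ge\|\tilde g_{i,k}\|_{k,*}\ge1/6$. Thus $\lambda_{i,k}\ge(6\eta)^{-1/2}\ge32$. ∎

The geometric bounds in this proof also control what a phase inherits from its predecessors:
$$\text{in each of (5.2)–(5.4), the terms of outer index below }k_0\text{ total }O(\theta2^{k_0-k}).\tag{A.3}$$
For (5.4), this is meant in the dual norm.

**Proof of Lemma 5.6.** We use three elementary properties of $\omega$:

- It is subadditive over unions of intersecting sets.
- Enlarging the sets by a distance $a$ adds at most $2\eta a\|v\|$.
- Replacing $v$ by $v'$ adds at most $\eta\|v-v'\|\max_l\operatorname{diam}Y_l$.

Since $\bar\alpha_n\le1/32$, the definition of $\mathcal M$ gives, for $k_0\le m<k$,
$$\mathcal M_k\ge2^{k_0-k},\qquad\max\{\mathcal M_m,\mathcal E_m\}\le2^{k-m}\mathcal M_k,\qquad\|u_k-u_m\|\le C2^{k-m}\sqrt{\mathcal M_k}.\tag{A.4}$$

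**Step 1: the segment $\Gamma_k$.** Put $T_j=\sum_{m=j}^{k-1}\bar\alpha_m$. If $T_{k_0}\le1/2$, then $\mathcal M_k\ge1/2$, and the trivial bound $\omega(\Gamma_k,u_k)\le\eta$ suffices.

Otherwise, let $j_1$ be the first index in the phase with $T_{j_1}\le1/2$. The inequality $\prod(1-\bar\alpha_m)\ge1-\sum\bar\alpha_m$ gives
$$\sum_{m=j_1}^{k-1}\mathcal E_m\le2\mathcal M_k.$$
The indices $j$ with $T_j\in[1/4,1/2]$ have total weight $\sum\bar\alpha_j\ge7/32$. Since $\bar\alpha_j\phi_j\le\mathcal E_j$, one of them satisfies $\phi_j\le10\mathcal M_k$. For this $j$, Cauchy–Schwarz and (5.5) give
$$\max_{j\le n\le k}\|u_n-u_j\|^2\le\mathcal M_k,\qquad\Bigl\|\sum_{m=j}^{k-1}\bar w_m\Bigr\|^2\le\mathcal M_k.$$
For $|b|\le1/8$, it follows that
$$\bar x_k+bu_k=\bar x_j+(T_j+b)u_j+O(\sqrt{\mathcal M_k}),\qquad T_j+b\in[\tfrac18,\tfrac58].$$
Thus $\Gamma_k$ lies within $C\sqrt{\mathcal M_k}$ of $A_j$. Apply (5.6) at $j$, enlarge the set, and replace $u_j$ by $u_k$. This proves the first claim.

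**Step 2: the agents' paths.** Let $k_0\le n\le k$. In (5.2) at time $n$, write each step of the current phase as
$$s_{j,m}=\alpha_{j,m}u_n+\alpha_{j,m}(u_m-u_n)+w_{j,m}.$$
Using $\mathbb E_j\|w_{j,m}\|\le\sqrt{\mathcal E_m}$, (A.3) and (A.4), we obtain
$$x_{l,n}=\bar x_n+b_{l,n}u_n+O(\sqrt{\mathcal M_n}),\qquad|b_{l,n}|\le1/32.$$
Hence $[\bar x_n,x_{l,n}]$ lies within $C\sqrt{\mathcal M_n}$ of $\Gamma_n$.

For $n<k$, both $\|\bar w_n\|$ and $\|u_{n+1}-u_n\|$ are at most $\sqrt{\mathcal M_{n+1}}$. The last display, at times $n$ and $n+1$, therefore places $I_{l,n}$ within $C\sqrt{\mathcal M_{n+1}}$ of $\Gamma_n$.

All these segments have length at most $C$ by Lemma 5.3. Apply Step 1 at time $n$ to each segment, and use (A.4) to replace $u_n$ by $u_m$ or $u_k$. Adding along the path proves the second claim. ∎

**Proof of Lemma 5.7.**

**Step 1: the gradient tracker.** Fix $k_0\le m<k$ and $m\le n\le k$, and split $s_{j,m}=\alpha_{j,m}u_m+w_{j,m}$ in (5.4). Lemma 5.2 and (A.2) give
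$$\|\mathbb E_j\mathbb E_l[cK_{l,n}w_{j,m}]\|_{k,*}\le C^{k-m}\,\mathbb E_j\|w_{j,m}\|_m\le C^{k-m}\sqrt{\mathcal E_m}.$$

For the other part, note that $\int_{1/8}^1b\,db>1/3$. Some $z\in A_m$ therefore satisfies $u_m^\top\nabla^2f(z)u_m\le3\phi_m$. Lemma 5.2 gives
$$\|\mathbb E_l[c\nabla^2f_l(z)]u_m\|_{k,*}\le C^{k-m}\sqrt{\phi_m}.$$
The sets $Y_l$, $\Gamma_m$ and $A_m$ form a chain from $I_{l,n}$ to $z$. By Lemma 5.6, (5.6) and (A.4),
$$\mathbb E_l\|(K_{l,n}-\nabla^2f_l(z))u_m\|\le C^{k-m}\sqrt{\phi_m+\mathcal M_k}.$$
Multiplying by $\alpha_{j,m}$ and averaging over $j$, we conclude that
$$\|\mathbb E_j\mathbb E_l[cK_{l,n}s_{j,m}]\|_{k,*}\le C^{k-m}\Bigl(\sqrt{\mathcal E_m}+\bar\alpha_m\sqrt{\phi_m+\mathcal M_k}\Bigr).$$

Put $q_p=\mathcal E_p+\bar\alpha_p\mathcal M_p$. We have $\bar\alpha_m\phi_m\le\mathcal E_m$ and $\mathcal M_k\le\mathcal M_m+\sum_{p=m}^{k-1}\mathcal E_p$. The last bound is thus at most $C^{k-m}\sum_{p=m}^{k-1}\sqrt{q_p}$. Summing in (5.4) and using (A.3) gives
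$$\max_i\|\xi_{i,k}\|_{k,*}\le C\theta\Bigl(2^{k_0-k}+\sum_{p=k_0}^{k-1}2^{p-k}\sqrt{q_p}\Bigr).$$
The recursion for $\mathcal M$ telescopes to $\sum_{p=k_0}^k\bar\alpha_p\mathcal M_p\le\Sigma$, so $\sum_{p=k_0}^kq_p\le2\Sigma$. Young's convolution inequality now proves the bound on $\xi$.

**Step 2: the residual.** Drop the indices $i,k$ from local quantities. By (4.1),
$$e=\bigl[\nabla f(\bar x_k+s)-g_k-H_ks\bigr]+(H_k-\tilde H)s+(g_k-\tilde g)+(\alpha^{-1}-\lambda-\delta)s.$$
The fourth term vanishes unless $\lambda<32$. In that case $\|s\|\le32\eta$, so the term is $O(\eta)$. By Lemma 5.3, this can happen only at the last index of a phase. That lemma also bounds the other three terms by $C\eta$ in the dual norm, which proves the pointwise claim.

For the sum, write $s=\alpha u_k+w$. The segment $[\bar x_k,\bar x_k+s]$ lies within $\|w\|$ of $\Gamma_k$. By Lemma 5.6, the first term has norm at most
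$$C\alpha\sqrt{\eta\mathcal M_k}+C\eta\|w\|.$$
The second term obeys the same bound. Indeed, $\|\tilde H-H_k\|\le C\eta$, while (5.3), Lemma 5.6, (A.3) and (A.4) give $\|(\tilde H-H_k)u_k\|\le C\sqrt{\eta\mathcal M_k}$.

The mean square of these two terms is at most $C\eta q_k$, which sums to $O(\eta\Sigma)$. The third term is covered by (5.4) and Step 1. The fourth contributes $O(\eta^2)$ at most once. ∎

## Appendix B. Proofs

**Proof of Lemma 5.4.** Write $x=\bar x_k$, $u=u_k$ and $p=x+u$. The function
$$\varphi(y)=f(y)-f(p)+\langle u,y-p\rangle$$
is convex, with $\varphi(p)=0$ and $\varphi(x)=\phi_k$. Convexity of $\hat f$, followed by Jensen's inequality, gives
$$\Psi(\bar x_{k+1})-\Psi(x)\le\varphi(\bar x_{k+1})-\varphi(x)\le\mathbb E_i\varphi(x+s_{i,k})-\phi_k.\tag{B.1}$$

Fix an agent, drop its indices, and put $B=H_k+\alpha^{-1}I$. Then $\nabla\varphi(x+s)=e-w/\alpha$. On the segment from $x+s$ to $x+\alpha u$, the Hessian is at least $H_k-5\eta I$. Taylor's formula at $x+s$ yields
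$$\begin{aligned}\varphi(x+s)&\le\varphi(x+\alpha u)+\langle e,w\rangle-\tfrac12w^\top Bw\\&\le(1-\alpha)\phi_k-\tfrac14w^\top Bw+\|e\|_{k,*}^2.\end{aligned}\tag{B.2}$$

Next let $v=u-u(\bar x_{k+1})$. Cocoercivity gives $\|v\|^2\le\langle v,\bar\alpha_ku+\bar w_k\rangle$. Therefore
$$\|u(\bar x_{k+1})\|^2-\|u\|^2=\|v\|^2-2\langle v,u\rangle\le-\frac{\|v\|^2}{2\bar\alpha_k}+\frac{\|\bar w_k\|^2}{\bar\alpha_k}.$$
Add one eighth of this inequality to (B.1), and use (B.2) and (5.5). ∎

**Proof of Proposition 5.8.** At scale $r_0$, (4.3) gives $\|g_0\|\le\eta$. Since $\Psi\le\frac12\|\nabla f\|^2$, we have $V_0\le1$.

Suppose that $k$ is admissible and $V_{k_0}\le1$. For small $\eta$, Lemmas 5.4 and 5.7 give, at scale $r_k$,
$$V(\bar x_{k+1})+\tfrac1{32}\sum_{n=k_0}^k\mathcal E_n\le1+C\eta\le2.\tag{B.3}$$
If the phase continues, then $k+1$ is admissible. If it ends at $k$, Lemma 5.4 and the pointwise bound on $e_{i,k}$ give
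$$V(\bar x_{k+1})\le1/40+C\eta^2\le1/20.$$

It remains to account for halving the scale. In terms of the original function, $\Psi$ at scale $r$ equals
$$\frac1{\eta Mr^3}\max_v\Bigl\{f(x)-f(x+v)-\frac{\eta Mr}2\|v\|^2\Bigr\}.$$
Test this maximum with half the maximizer for $r/2$. By convexity, the maximum for $r/2$ is at most twice the maximum for $r$. Halving the scale thus multiplies $\Psi$ by at most $16$, and $V$ by at most $20$. The next phase starts with $V_{k+1}\le1$.

This completes the induction. The two sums are bounded by (B.3) and Lemma 5.7. ∎

**Proof of Theorem 5.9.** The constant $\eta$ is now fixed and absorbed into $C$.

**Step 1: motion within a phase.** Work at the scale $r$ of a phase, and let $b=\|\bar x_{k_0}-x_\star\|$. Since $\nabla\hat f$ is 1-Lipschitz and $\bar\alpha_k\le1$,
$$\hat f(\bar x_{k+1})\le\hat f(\bar x_k)-\frac{\bar\alpha_k}2\|u_k\|^2+\frac{\|\bar w_k\|^2}{2\bar\alpha_k}.$$
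Hence $\bar\alpha_k\Psi(\bar x_k)\le\hat f(\bar x_k)-\hat f(\bar x_{k+1})+\mathcal E_k$. Convexity gives $\hat f(\bar x_{k_0})-f_\star\le2b$, and $\Psi(\bar x_k)>1/50$ except at the last index. Proposition 5.8, Cauchy–Schwarz and (5.5) yield
$$\sum_{\rm phase}\bar\alpha_k\le C(1+b),\qquad\sum_{\rm phase}\|\bar w_k\|\le C\sqrt{1+b}.\tag{B.4}$$

The map $x\mapsto x+\bar\alpha_ku(x)$ is nonexpansive and fixes every minimizer $z$. Therefore
$$\|\bar x_{k+1}-z\|\le\|\bar x_k-z\|+\|\bar w_k\|.\tag{B.5}$$
In the original units, (B.4) and (B.5) show that $\|\bar x_k-x_\star\|^{1/2}$ grows by at most $C\sqrt r$ during the phase. The scales decrease geometrically, so
$$\sqrt D\le\|\bar x_0-x_\star\|^{1/2}+C\sqrt{r_0}.$$
This proves the bound on $D$. It also follows that $\sum_{k\ge0}\|\bar w_k\|<\infty$ in the original units.

**Step 2: the size of the regularizers.** Put $E_k=\max_i\|\xi_{i,k}\|$. At scale $r_k$ we have $\delta_{i,k}\le\|\tilde H_{i,k}-H_k\|\le C\eta$. Then (4.1), (5.4) and Lemma 5.3 give
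$$g_{k+1}=-\mathbb E_i[\lambda_{i,k}s_{i,k}+\xi_{i,k}]+O(1),\qquad\lambda_{i,k}\le C\sqrt{1+\|g_k\|+E_k}.$$
Use $\|s_{i,k}\|\le5$ and Young's inequality. In the original units, which we keep from here on,
$$\|g_{k+1}\|\le\tfrac18\|g_k\|+2E_k+CMr_k^2.\tag{B.6}$$
Set $a_k=\|g_k\|/(Mr_k^2)$ and $\beta_k=E_k/(Mr_k^2)$. Then $a_0\le1$ and
$$a_{k+1}\le\tfrac12a_k+8\beta_k+C,\qquad1/\bar\alpha_k\le C(1+a_k+\beta_k).\tag{B.7}$$
At scale $r$, the squared Euclidean norm is at most $1+L_1/(\eta Mr)$ times the squared dual norm. Proposition 5.8 and (B.4) therefore give
$$\sum_{\rm phase}(\bar\alpha_k+\beta_k^2)\le C(1+R/r).\tag{B.8}$$

**Step 3: counting iterations.** Let $S=\sum_{j\le k}(\bar\alpha_j+\beta_j^2)$. By (B.7), $\sum_{j\le k}1/\bar\alpha_j\le C(k+1+S)$. Cauchy–Schwarz gives $(k+1)^2\le CS(k+1+S)$, and hence $k+1\le CS$.

Sum (B.8) separately over the scales above and below $R$. This gives
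$$k+1\le C\log(2+r_\star/R)+CR/r_k.$$
Thus $r_k\le CR/k$ for all $k\ge k_\star:=C\log(2+r_\star/R)$.

**Step 4: objective values and convergence.** Write $f=\Psi+\hat f$. At scale $r_k$, both $\Psi(\bar x_k)$ and $\|\nabla\hat f(\bar x_k)\|$ are at most $2$. For $k\ge k_\star$, it follows that
$$f(\bar x_k)-f_\star\le CMr_k^2(r_k+D)\le CMR^3/k^2.$$
The bounded sequence $\bar x_k$ has a cluster point, which must be a minimizer. By (B.5) and the summability of $\|\bar w_k\|$, the whole sequence converges to it. The local iterates have the same limit, because $\|x_{i,k}-\bar x_k\|\le r_k$.

**Step 5: gradient norms.** For $k\ge k_\star$, summing (B.8) over the scales $r\le r_k$ gives $\sum_{j\ge k}E_j^2\le CM^2R^4/k^3$. By Cauchy–Schwarz,
$$\sum_{j=k}^{3k}(E_j+Mr_j^2)\le CMR^2/k.$$
Also, (B.6) and (B.8) give $\sup_j\|g_j\|\le CM(r_\star+R)^2$. Unroll (B.6) from time $k$, enlarging the constant in $k_\star$ if necessary:
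$$\sum_{j=2k}^{3k}\|g_j\|\le C8^{-k}M(r_\star+R)^2+CMR^2/k\le CMR^2/k.$$
Some $j\le3k$ therefore has $\|g_j\|\le CMR^2/k^2$. Replacing $k$ by $\lfloor k/3\rfloor$ completes the proof. ∎

**Proof of Theorem 5.13.** The matrix $W^{\tau+2t}-J$ is positive semidefinite, so an entry of largest modulus lies on its diagonal. The hypothesis thus says that $N(W^{\tau+2t})_{11}>2$.

Put $U=W^t$, $Q=W^{\tau+t}$ and $B=N\mathbf e_1\mathbf e_1^\top$, where $\mathbf e_1$ is the first coordinate vector. The Hessian trackers $h_k=NQ^kW^\tau\mathbf e_1$ are nonnegative, do not depend on $(X_0,b)$, and tend to $\mathbf 1$. The state $(X,G)=(X_k,\tilde G_k)$ evolves by the map $\mathcal F_k$ given by
$$X_+=QX+US,\qquad G_+=Q\bigl(G+B(X_+-X)\bigr),\qquad S_i=-\frac{G_i}{h_{i,k}+\sqrt{M|G_i|}}.$$
This map conserves $\mathbb E_iG_i-X_1$. Let $\mathcal L$ be the hyperplane on which that quantity vanishes. The initialization $(X_0,b)\mapsto(X_0,W^\tau(BX_0+b))$ is a linear isomorphism onto $\mathcal L$.

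If $X_k\to0$, then the average of $\tilde G_k$ tends to zero. Its component orthogonal to $\mathbf 1$ also tends to zero, because $\|Q-J\|<1$. It suffices to show that the initial states whose orbits tend to zero form a null set in $\mathcal L$.

**Step 1: an unstable eigenvalue.** Let $A$ be the linear map obtained by setting $S=-G$. Consider
$$\chi(\zeta)=N(1+\zeta)\,\mathbf e_1^\top UQ(\zeta I+Q)^{-2}\mathbf e_1.$$
We have $\chi(1)\ge\frac N2(W^{\tau+2t})_{11}>1$ and $\chi(\zeta)\to0$ as $\zeta\to\infty$. Choose $\zeta>1$ with $\chi(\zeta)=1$, and set
$$G=N(1+\zeta)Q(\zeta I+Q)^{-1}\mathbf e_1,\qquad X=U(\zeta I+Q)^{-1}G.$$
The first coordinate of $X$ is $1$, and substitution gives $A(X,G)=-\zeta(X,G)$. This vector lies in $\mathcal L$, since $A$ conserves the same linear quantity and $-\zeta\ne1$.

**Step 2: null sets pull back to null sets.** Away from the hyperplanes $G_i=0$, the map $\mathcal F_k$ is smooth. Let $\Lambda=-\partial S/\partial G$. This matrix is diagonal, with
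$$\Lambda_{ii}=\frac{h_{i,k}+\frac12\sqrt{M|G_i|}}{\bigl(h_{i,k}+\sqrt{M|G_i|}\bigr)^2}.$$
After one block row operation, the Jacobian determinant becomes
$$\det\begin{pmatrix}Q&-U\Lambda\\-QB&Q\end{pmatrix}=(\det Q)^2\bigl(1-N(W^{-\tau})_{11}\Lambda_{11}\bigr).$$
By the conservation law, the restriction to $\mathcal L$ has the same determinant. Since $\Lambda_{11}$ is strictly decreasing in $|G_1|$, it vanishes for at most two values of $G_1$. Thus $\mathcal F_k$ is a local diffeomorphism of $\mathcal L$ outside finitely many hyperplanes. Preimages of null sets are therefore null.

**Step 3: orbits that stay near zero.** Split $\mathcal L=\mathcal L_u\oplus\mathcal L_c$ according to whether the eigenvalues of $A$ have modulus greater than one or at most one. By Step 1, $\mathcal L_u\ne\{0\}$. Choose norms on the two parts, and numbers $1<\mu_c<\mu_u$, such that $A$ expands by at least $\mu_u$ on $\mathcal L_u$ and by at most $\mu_c$ on $\mathcal L_c$. Give $\mathcal L$ the maximum of the two norms.

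As $(G,h_k)\to(0,\mathbf 1)$, we have $\Lambda\to I$. Hence, on a small closed ball about zero and for all large $k$, the map $\mathcal F_k-A$ has Lipschitz constant at most $(\mu_u-\mu_c)/2$.

Suppose that two orbits remain in this ball from a large time $n$ onward, and that their difference $z$ satisfies $\|z_u\|\ge\|z_c\|$ at time $n$. This inequality persists, and $\|z_u\|$ grows by a factor of at least $(\mu_u+\mu_c)/2>1$ per iteration. The difference must therefore be zero.

The closed set of time-$n$ states whose orbits remain in the ball thus meets each translate of $\mathcal L_u$ at most once. By Fubini's theorem it is null. Pull it back to time zero by Step 2, and take the union over $n$. ∎
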